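\documentclass[12pt]{amsart}
\usepackage{mathrsfs,amsmath,amssymb}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\title[A short proof of general position]{A short proof of general position for projections under a free unitary Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $P,Q$ be orthogonal projections in a tracial $W^{\star}$-probability space and let $U$ be a unitary operator which is $\star$-free from $\{P,Q\}$. We show that if $P$ and $UQU^{\star}$ are not in general position, then $U$ has an eigenvalue. The proof starts from the definition of freeness and compares two operators of rank one. Since a free unitary Brownian motion $Y$ has no eigenvalue at positive times, we recover the theorem of Demni and Hmidi: if $Y$ and $P$ are $\star$-free, then $P$ and $Y_tPY_t^{\star}$ are in general position for every $t>0$ and every value of the trace of $P$. Neither a partial differential equation nor a liberation gradient is needed.
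\end{abstract}

\maketitle

\section{Reminder}

Throughout, $\mathscr{A}$ is a von Neumann algebra with unit ${\bf 1}$ and $\tau$ is a faithful normal tracial state on $\mathscr{A}$. For orthogonal projections $p,q\in\mathscr{A}$, we write $p\wedge q$ for the projection onto the intersection of their ranges. Kaplansky's formula (\cite{KR}, Theorem 6.1.7) gives $\tau(p\vee q)+\tau(p\wedge q)=\tau(p)+\tau(q)$, that is,
\begin{equation}\label{Kap}
\tau(p\wedge q)-\tau\big(({\bf 1}-p)\wedge({\bf 1}-q)\big)=\tau(p)+\tau(q)-1.
\end{equation}
The two projections are said to be in general position when
\begin{equation*}
\tau(p\wedge q)=\max(\tau(p)+\tau(q)-1,0).
\end{equation*}
By \eqref{Kap}, this holds exactly when at least one of $p\wedge q$ and $({\bf 1}-p)\wedge({\bf 1}-q)$ vanishes.

The free unitary Brownian motion $Y=(Y_t)_{t\geq0}$ was introduced by Biane (\cite{Biane}). It is the unitary process with free stationary multiplicative increments whose moments are
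\begin{equation}\label{Mom}
\tau(Y_t^n)=\frac{e^{-nt/2}}{n}\sum_{k=0}^{n-1}\frac{(-nt)^k}{k!}\binom{n}{k+1},\qquad n\geq1.
\end{equation}
This formula is all we shall use about $Y$. Demni and Hmidi (\cite{DH}) proved that a projection $P$ which is $\star$-free from $Y$ is in general position with $Y_tPY_t^{\star}$ at every time $t>0$. They set $S=2P-{\bf 1}$, derive a Burgers equation for the Herglotz transform of the spectral distribution of $SY_tSY_t^{\star}$, integrate its characteristics and study their blow-up.

A second route, valid for $P$ and $Y_tQY_t^{\star}$ whenever $Y$ is $\star$-free from $\{P,Q\}$, is recorded by Collins and Kemp (\cite{CK}, Proposition 1.2) and by Izumi and Ueda (\cite{IU}, Remark 3.5). It combines four results of Voiculescu's liberation theory (\cite{Voi}, Corollary 1.7, Proposition 8.7, Corollary 8.6 and Lemma 12.5). The distribution of $Y_t$ has a bounded density, hence finite Fisher information; the two projections then admit a liberation gradient, and its existence forces general position. As Izumi and Ueda observe, this applies to any free unitary with finite Fisher information. General position after conjugation by a suitable free unitary is also an ingredient of the recent work \cite{JRW}. Finally, the theorem of \cite{DH} is contained in Hamdi's description of the spectral distribution of the free Jacobi process (\cite{Hamdi}). It can also be reduced to the case of two free projections by the universality theorem for atoms of rational functions in free variables (\cite{ACSY}, Theorem 1.2).

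The purpose of this note is to give a direct proof which uses none of these tools. It requires nothing of the distribution of the unitary but the absence of atoms.

\begin{teo}\label{THM}
Let $P,Q\in\mathscr{A}$ be orthogonal projections and let $U\in\mathscr{A}$ be a unitary operator which is $\star$-free from $\{P,Q\}$. If the spectral distribution of $U$ has no atom, then
\begin{equation*}
\tau(P\wedge UQU^{\star})=\max(\tau(P)+\tau(Q)-1,0).
\end{equation*}
In particular, if $Y$ is a free unitary Brownian motion $\star$-free from $\{P,Q\}$, then $P$ and $Y_tQY_t^{\star}$ are in general position for every $t>0$.
\end{teo}

The main theorem of \cite{DH} is the case $Q=P$, $U=Y_t$. The weights computed in that paper follow as well. They are the same for $Y_t$, $t>0$, and for a Haar unitary because neither distribution has an atom.

\begin{cor}\label{COR}
Let $P$ be an orthogonal projection with $\tau(P)=\theta\in(0,1]$, let $S=2P-{\bf 1}$, and let $U$ be a unitary operator $\star$-free from $P$ whose spectral distribution has no atom. Then the spectral distribution of $PUPU^{\star}P$ in $(P\mathscr{A}P,\tau/\theta)$ has weight $\max(2\theta-1,0)/\theta$ at $x=1$, and that of $SUSU^{\star}$ in $(\mathscr{A},\tau)$ has weight $|2\theta-1|$ at $z=1$.
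\end{cor}

The ideas behind the proof have a history. Sorting reduced words by their last letter is standard in the construction of free products (\cite{VDN}). For free groups, the resulting projections and their finite rank commutators go back to Pimsner and Voiculescu (\cite{PV}), and Linnell used such commutators to compute dimensions of kernels (\cite{Linnell}). Multiplying a derivative or a commutator on both sides by kernel projections is how atoms of polynomials are excluded in \cite{CS}, \cite{MSW} and \cite{MSY}. Our observation is that this device, applied to the two intersections in \eqref{Kap}, produces an eigenvector of $U$ at once.

Section 2 builds the projection attached to a free pair of algebras. Section 3 checks that the distribution of $Y_t$ has no atom. The theorem and its corollary are proved in Section 4.

\section{The projection attached to a free pair}

We regard $\mathscr{A}$ as a subspace of the Hilbert space $L^2(\mathscr{A},\tau)$, with inner product $\langle x,y\rangle=\tau(y^{\star}x)$, and we let $\mathscr{A}$ act on this space by left multiplication. Denote by $E$ the orthogonal projection onto $\mathbb{C}{\bf 1}$, so that $E(x)=\tau(x){\bf 1}$ for $x\in\mathscr{A}$.

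\begin{lem}\label{Free}
Let $\mathscr{B},\mathscr{C}$ be free unital $\star$-subalgebras of $\mathscr{A}$. There is an orthogonal projection $F$ on $L^2(\mathscr{A},\tau)$ such that $F$ commutes with $\mathscr{B}$ and $F+E$ commutes with $\mathscr{C}$.
\end{lem}

\begin{proof}
A reduced word is a product $x_1\cdots x_n$, $n\geq1$, of elements of trace zero taken alternately from the two algebras. Let $K$ be the closed linear span of the reduced words whose last letter $x_n$ is taken from $\mathscr{C}$, and let $F$ be the projection onto $K$. By freeness, reduced words have trace zero. Hence ${\bf 1}\perp K$, and $F+E$ is the projection onto $K\oplus\mathbb{C}{\bf 1}$.

Let $w=x_1\cdots x_n$ be one of the words spanning $K$ and take $x$ from $\mathscr{B}$ or from $\mathscr{C}$. With the notation $y^{\circ}=y-\tau(y){\bf 1}$, we have
\begin{equation*}
xw=\begin{cases}
x^{\circ}w+\tau(x)w & \text{if $x,x_1$ are from different algebras},\\
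(xx_1)^{\circ}x_2\cdots x_n+\tau(xx_1)x_2\cdots x_n & \text{otherwise}.
\end{cases}
\end{equation*}
All terms on the right lie in $K$, with one exception: when $n=1$ and $x$ is taken from $\mathscr{C}$, the last term is a multiple of ${\bf 1}$. Moreover $x{\bf 1}=x^{\circ}+\tau(x){\bf 1}\in K\oplus\mathbb{C}{\bf 1}$ for $x\in\mathscr{C}$. Thus $K$ is invariant under $\mathscr{B}$ and $K\oplus\mathbb{C}{\bf 1}$ is invariant under $\mathscr{C}$. Since both algebras are closed under adjoints, each commutes with the corresponding projection.
\end{proof}

\section{The spectral distribution of $Y_t$}

The next lemma is well known: Biane showed that the distribution even has a continuous density (\cite{Biane2}). To keep the argument self-contained, we deduce it from \eqref{Mom}. We write the moments as residues, as in \cite{DH2}, and then a crude estimate is enough.

\begin{lem}\label{Atom}
For every $t>0$, the spectral distribution of $Y_t$ has no atom.
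\end{lem}

\begin{proof}
Let $f(w)=e^{-tw/2}(w+1)/(w-1)$. By \eqref{Mom}, $n\tau(Y_t^n)$ is the coefficient of $1/z$ in $f(1+2z)^n=e^{-nt/2}e^{-ntz}(1+1/z)^n$. Therefore
\begin{equation*}
\tau(Y_t^n)=\frac{1}{4\pi i n}\int_{\gamma}f(w)^n\,dw,\qquad n\geq1,
\end{equation*}
where $\gamma$ is the positively oriented boundary of the half-disc $\{\Re w\geq0,\ |w|\leq1+2/\sqrt{t}\}$. At each point of $\gamma$ we have $\Re w=0$ or $|w-1|^2\geq4/t$, so that
\begin{equation*}
|f(w)|^2=e^{-t\Re w}\left(1+\frac{4\Re w}{|w-1|^2}\right)\leq e^{-t\Re w}(1+t\Re w)\leq1.
\end{equation*}
Hence $|\tau(Y_t^{-n})|=|\tau(Y_t^n)|=O(1/n)$. The Fourier coefficients of the distribution are square summable, so it has an $L^2$ density on the circle and no atom.
\end{proof}

\section{Proof of Theorem \ref{THM} and Corollary \ref{COR}}

\begin{proof}[Proof of Theorem \ref{THM}]
Set
\begin{equation*}
r=P\wedge UQU^{\star},\qquad s=({\bf 1}-P)\wedge({\bf 1}-UQU^{\star}).
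\end{equation*}
By \eqref{Kap}, it suffices to show that $r=0$ or $s=0$. Apply Lemma \ref{Free} to the unital $\star$-algebras $\mathscr{B}$ generated by $\{P,Q\}$ and $\mathscr{C}$ generated by $U$. Then $F$ commutes with $P$ and $Q$, and
\begin{equation}\label{Comm}
UFU^{\star}+UEU^{\star}=F+E.
\end{equation}
Since $Pr=r$ and $sP=0$, we have $sFr=sFPr=sPFr=0$. In the same way $sUFU^{\star}r=0$, because $UFU^{\star}$ commutes with $UQU^{\star}$. Multiplying \eqref{Comm} by $s$ on the left and by $r$ on the right therefore leaves $sUEU^{\star}r=sEr$. We apply both sides to the vector ${\bf 1}$ and obtain
\begin{equation}\label{Key}
\tau(U^{\star}r)\,sU=\tau(r)\,s.
\end{equation}

Suppose that $r\neq0$ and $s\neq0$. The right-hand side of \eqref{Key} is then nonzero, so $sU=\lambda s$ for some scalar $\lambda$, necessarily of modulus one. Taking adjoints gives $U^{\star}s=\overline{\lambda}s$, that is, $Us=\lambda s$. The spectral distribution of $U$ thus has weight at least $\tau(s)>0$ at $\lambda$, contrary to the assumption. This proves the first assertion, and the second follows from Lemma \ref{Atom}.
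\end{proof}

\begin{proof}[Proof of Corollary \ref{COR}]
Keep the notation above with $Q=P$ and write $q=UPU^{\star}$. A vector $\xi$ is fixed by $PqP$ if and only if $P\xi=q\xi=\xi$, since a projection strictly shortens every vector it does not fix. The first weight is therefore $\tau(r)/\theta=\max(2\theta-1,0)/\theta$.

Next, $\xi$ is fixed by $SUSU^{\star}=(2P-{\bf 1})(2q-{\bf 1})$ if and only if $P\xi=q\xi$. Writing $\xi=P\xi+({\bf 1}-P)\xi$, we see that these vectors form the range of $r+s$. As one of $r,s$ vanishes, the second weight is $\tau(r)+\tau(s)=|\tau(r)-\tau(s)|$, which equals $|2\theta-1|$ by \eqref{Kap}.
\end{proof}

\begin{rem}
Lemma \ref{Free} says that $[F,b]=0$ for $b\in\mathscr{B}$ and $[F,c]=cE-Ec$ for $c\in\mathscr{C}$. If $x\otimes y$ is identified with $xEy$, then $[F,\cdot]$ is Voiculescu's liberation derivation (\cite{Voi}) for the free pair $(\mathscr{C},\mathscr{B})$. The argument in \cite{CK} and \cite{IU} uses instead the derivation attached to the two projections, which need not be free, and it relies on the regularity of the distribution of $U$ to produce a liberation gradient. For the free pair the derivation is a commutator with a bounded operator whatever that distribution may be. This is why \eqref{Key} needs no estimate.
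\end{rem}

\begin{thebibliography}{99}
\bibitem{ACSY} O. Arizmendi, G. C\'ebron, R. Speicher, S. Yin. Universality of free random variables: atoms for non-commutative rational functions. arXiv:2107.11507.
\bibitem{Biane} P. Biane. Free Brownian motion, free stochastic calculus and random matrices. \emph{Fields Inst. Commun.} 12 (1997), 1--19.
\bibitem{Biane2} P. Biane. Segal--Bargmann transform, functional calculus on matrix spaces and the theory of semi-circular and circular systems. \emph{J. Funct. Anal.} 144 (1997), 232--286.
\bibitem{CS} I. Charlesworth, D. Shlyakhtenko. Regularity of polynomials in free variables. arXiv:1408.0580.
\bibitem{CK} B. Collins, T. Kemp. Liberation of projections. \emph{J. Funct. Anal.} 266 (2014), 1988--2052.
\bibitem{DH2} N. Demni, T. Hmidi. Spectral distribution of the free unitary Brownian motion: another approach. arXiv:1103.4693.
\bibitem{DH} N. Demni, T. Hmidi. General position of a projection and its image under a free unitary Brownian motion. arXiv:1302.4844.
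\bibitem{Hamdi} T. Hamdi. Spectral distribution of the free Jacobi process, revisited. \emph{Anal. PDE} 11 (2018), 2137--2148.
\bibitem{IU} M. Izumi, Y. Ueda. Remarks on free mutual information and orbital free entropy. \emph{Nagoya Math. J.} 220 (2015), 45--66.
\bibitem{JRW} D. Jekel, M. Ryder, S. White. Selfless $\mathrm{W}^{*}$-bundles. arXiv:2612.41588.
\bibitem{KR} R. V. Kadison, J. R. Ringrose. \emph{Fundamentals of the Theory of Operator Algebras, Vol. II}. Academic Press, 1986.
\bibitem{Linnell} P. A. Linnell. Division rings and group von Neumann algebras. \emph{Forum Math.} 5 (1993), 561--576.
\bibitem{MSW} T. Mai, R. Speicher, M. Weber. Absence of algebraic relations and of zero divisors under the assumption of finite non-microstates free Fisher information. arXiv:1407.5715.
\bibitem{MSY} T. Mai, R. Speicher, S. Yin. The free field: realization via unbounded operators and Atiyah property. arXiv:1905.08187.
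\bibitem{PV} M. Pimsner, D. Voiculescu. $K$-groups of reduced crossed products by free groups. \emph{J. Operator Theory} 8 (1982), 131--156.
\bibitem{Voi} D. Voiculescu. The analogues of entropy and of Fisher's information measure in free probability theory. VI. Liberation and mutual free information. \emph{Adv. Math.} 146 (1999), 101--166.
\bibitem{VDN} D. Voiculescu, K. Dykema, A. Nica. \emph{Free Random Variables}. CRM Monograph Series 1, Amer. Math. Soc., 1992.
\end{thebibliography}

\end{document}
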